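# TRIMMED $k$-MEANS OF UNIFORM LAWS IN THREE DIMENSIONS: CLOSE PACKINGS REMAIN OPTIMAL JUST PAST THE KEPLER DENSITY

Claude

*Autonomous unpublished manuscript*

The optimal region of a trimmed $k$-mean is a union of $k$ equal balls. For a uniform law in $\mathbb R^3$ and large $k$, these balls must overlap once the trimming level $\alpha$ falls below $1-\pi/\sqrt{18}$. We prove that there is $\alpha_0<1-\pi/\sqrt{18}$, independent of the penalty function, such that the face-centered cubic lattice is asymptotically optimal for all $\alpha>\alpha_0$. When $\alpha_0<\alpha<1-\pi/\sqrt{18}$ and the penalty is strictly increasing, all but $o(k)$ optimal centers are surrounded approximately as in a close packing. The main tool is a sharp extension of Kepler's inequality to slightly overlapping balls. It also proves a conjecture of Bezdek and Lángi and determines the periodic ground states of harmonic and Hertzian spheres just above the close-packing density. The proofs quote Hales's computer-assisted theorems and give no numerical value for $\alpha_0$.

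*AMS subject classifications.* Primary 62H30, 52C17; secondary 62F35, 82B21.

*Key words and phrases.* Trimmed $k$-means, quantization, Kepler conjecture, soft packings, crystallization.

**1. Introduction.** Cuesta-Albertos, Gordaliza and Matrán (1997) introduced trimmed $k$-means as robust quantizers. One chooses $k$ centers and a set of probability $1-\alpha$ so as to minimize the mean penalized distance from that set to the centers. They proved existence and consistency, and showed that the optimal set is essentially a union of $k$ balls with a common radius. A central limit theorem followed [García-Escudero, Gordaliza and Matrán (1999)]. These results leave open the basic question of quantization theory:

> How are the centers of an optimal trimmed quantizer arranged, and what is its variation?

For a uniform law in the plane and large $k$, the moment theorem of Fejes Tóth (1972) gives the hexagonal lattice. In space, the untrimmed question is the conjecture of Gersho (1979), for which the body-centered cubic lattice is known to be the best lattice [Barnes and Sloane (1983)]. Trimming changes the picture. If
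$$\alpha\ge\alpha_K:=1-\pi/\sqrt{18}=0.2595\ldots,$$
the retained mass fits, asymptotically, into disjoint balls, and any arrangement of disjoint balls will do. Below $\alpha_K$ the balls must overlap, by the theorem of Hales (2005), and the arrangement starts to matter. We know of no exact result in $\mathbb R^3$ in that range.

The same difficulty is familiar elsewhere. Bezdek and Lángi (2023) conjectured that slightly enlarged balls of the face-centered cubic (fcc) packing cover more space than the equally enlarged balls of any other packing. They proved local optimality among lattices. Iglesias-Ham, Kerber and Uhler (2014) and Edelsbrunner and Iglesias-Ham (2018) treated related problems, also within lattices.

In statistical mechanics the overlap is an energy, and the question is one of crystallization [see Blanc and Lewin (2015)]. There are theorems in the plane [Theil (2006)] and in dimensions 8 and 24 [Cohn et al. (2022)]. In dimension three, Flatley and Theil (2015) need a three-body term, and Sütő (2005) uses long-range potentials with compactly supported Fourier transform. For soft repulsive spheres the evidence has been numerical [Pàmies, Cacciuto and Frenkel (2009)].

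The aim of this paper is to solve these problems in $\mathbb R^3$, without any lattice assumption, when the overlap is small but fixed. For uniform laws we obtain the exact limit of the trimmed $k$-variation, and the local structure of the optimal centers, on an interval of levels $\alpha_0<\alpha<\alpha_K$.

Kepler's inequality alone does not give this. Shrinking the balls to a packing loses a little at every center, and the loss can hide a sparse set of defects. We follow the general plan of Theil (2006): expand the objective where the arrangement is nearly crystalline, and charge a fixed amount to each defect. The new ingredient is that every defect of a packing wastes a definite volume *in its own neighborhood*. We deduce this by combining Hales's two proofs of the Kepler conjecture with a propagation argument.

Section 2 fixes notation and states the quoted results. Section 3 contains the main theorems and Section 4 their applications. The longer proofs are in the Appendix.

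**2. Notation and preliminary results.** A penalty function $\Phi$ is continuous and nondecreasing, with $\Phi(0)=0$ and $\Phi(t)<\Phi(\infty)$ for all $t$. For a random vector $X$ and a $k$-set $M$, put $G_M(t)=P(d(X,M)\le t)$. By Lemma 2.1 and Proposition 2.3 of Cuesta-Albertos, Gordaliza and Matrán (1997), the trimmed $k$-variation $V_{k,\Phi,\alpha}(X)$ is the minimum over $M$ of
$$V_{\Phi,\alpha}(M)=\frac1{1-\alpha}\int_0^\infty\bigl(1-\alpha-G_M(t)\bigr)_+\,d\Phi(t).\tag{1}$$
A minimizer is a trimmed $k$-mean.

The points of a discrete set $\Lambda\subset\mathbb R^3$ are called *sites*. The set is a *packing* if its mutual distances are at least 2, and it is *saturated* if no site can be added. Two sites *touch* if their distance is 2. They form a *bond* $e$ if their distance is less than 2.2, and we then write that distance as $2+\xi_e$.

For a periodic set, $\Omega$ is the volume of a period cell and $N$ the number of sites in it. Sums and counts are taken per period. Passing to a sublattice, we assume that nonzero periods have length at least 10.

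A site is *perfect* if the sites touching it form a cuboctahedron or an anticuboctahedron, the patterns of the cubic and hexagonal close packings. Let $\theta=\arccos(1/3)\approx70.53^\circ$. Either pattern divides the sphere of directions into eight triangles with angles $\theta$ and six squares with angles $\pi-\theta$, all with sides of $60^\circ$. Two triangles and two squares meet at each vertex. The vertex is *alternating* if they alternate, and *paired* otherwise. The paired vertices are those on the equatorial hexagon of the anticuboctahedron.

A *close packing* is a nonempty packing in which every site is perfect. It is a stack of hexagonal layers [Hales (2012), Section 1.3], has volume $\sqrt{32}$ per site, and its Delaunay cells are regular tetrahedra and octahedra. Balls of radius $t\le2/\sqrt3$ about its sites cover the fraction
$$F(t)=\frac{4\pi}{\sqrt{32}}\Bigl(\frac{t^3}3-(2t+1)(t-1)_+^2\Bigr)$$
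of space. This function is strictly increasing, and $F(1)=1-\alpha_K$.

A site $v$ is *$\varepsilon$-perfect* if exactly twelve other sites lie within distance 2.7 of it, and they are within $\varepsilon$ of the respective points of one of the two patterns placed at $v$.

LEMMA 2.1. *There is $\varepsilon_0>0$ such that an $\varepsilon_0$-perfect site is perfect if all bonds among it and its twelve neighbors have length 2. For every $\varepsilon>0$, it is $\varepsilon$-perfect if these lengths are close enough to 2.*

PROOF. The sphere of directions is divided into eight equilateral triangles and six rhombi with sides of $60^\circ$. The angles $A,B$ of such a rhombus satisfy $\tan(A/2)\tan(B/2)=2$, so its area $2(A+B)-2\pi$ is largest only for the square. The total area is $4\pi$, so all six are squares. The second assertion follows by compactness. □

We use two results on packings. The first is from Section 1.1 of Hales (2005); see also Hales et al. (2010).

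THEOREM 2.2 (Hales and Ferguson). *For a saturated packing there is a function $A$ on the sites, with $\sum_{|v|\le t}A(v)\le Ct^2$ for $t\ge1$, such that*
$$\operatorname{vol}(\text{Voronoi cell of }v)+A(v)\ge\sqrt{32}.$$
*The left side is a continuous function of the decomposition star of $v$, a local datum ranging over a compact space. Equality requires that the sites within distance 2.51 of $v$ form one of the two patterns.*

By compactness, the left side exceeds $\sqrt{32}$ by at least some $c(\varepsilon)>0$ at every site that is not $\varepsilon$-perfect. Summing gives the form we need.

COROLLARY 2.3. *If a saturated packing has at least $\frac{4\pi}3t^3/\sqrt{32}-O(t^2)$ sites in the ball of radius $t$ about the origin, then for each $\varepsilon>0$ only $O(t^2)$ of them fail to be $\varepsilon$-perfect.*

The second result concerns the cells of Marchal (2011), as defined in Section 6.3 of Hales (2012). A *Rogers simplex* of a saturated packing has vertices $\omega_0,\dots,\omega_3$. Here $\omega_0$ is a site, and $\omega_j$ is the point nearest to $\omega_{j-1}$ in the $j$th member of a decreasing chain of faces of its Voronoi cell.

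Marchal's cells rearrange these simplices into a partition of space, up to null sets. They have bounded diameter, and boundedly many meet any unit ball. A cell of order $j$ has $j$ sites as vertices, and the pairs of these are its edges.

- A cell of order 4 is a Delaunay tetrahedron with circumradius less than $\sqrt2$.
- A cell of order 3 joins a Delaunay triangle to a point of its Voronoi edge at distance $\sqrt2$ from its vertices. A Delaunay triangle with circumradius less than $\sqrt2$ whose circumcenter is interior to its Voronoi edge is a facet of a cell of order 3 or 4 on each side.
- Cells of order 2 are convex.
- Cells of orders 0 and 1 are subsets of Rogers simplices. Those of order 0 make up the set of points at distance at least $\sqrt2$ from the packing.

The solid angles of the cells at a site add up to $4\pi$. Their dihedral angles along a pair of sites at distance less than 2.52 add up to $2\pi$. Put
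$$L(\ell)=\frac{(2.52-\ell)_+}{0.52},\qquad \mathcal L(v)=\sum_{u\ne v}L(|u-v|).$$
With $s_0=3\theta-\pi$, let
$$m_1=\frac{2\sqrt2\,s_0}{4\pi-20s_0}\approx1.012,\qquad m_2=\frac{\sqrt2\,(6s_0-\pi)}{6(4\pi-20s_0)}\approx0.02541,$$
so that $8m_1-96m_2=\sqrt{32}$. For a cell $Y$ define
$$\gamma(Y)=\operatorname{vol}Y-\frac{2m_1}\pi\sum_{v}\operatorname{sol}(Y,v)+\frac{8m_2}\pi\sum_e\operatorname{dih}(Y,e)\,L(|e|),\tag{2}$$
the sums running over its vertices and edges. An edge is *critical* if its length lies in a certain interval contained in $[2.46,2.66]$. Let $n(Y)$ be the number of critical edges of $Y$.

THEOREM 2.4 [Hales (2012), Section 6.4 and Chapter 8; formally verified in Hales et al. (2017)]. *In a saturated packing:*

(a) *$\gamma(Y)\ge0$ whenever $n(Y)=0$.*

(b) *For every critical edge $e$,*
$$\Gamma(e):=\sum_{Y\text{ with edge }e}\bigl(\gamma(Y)/n(Y)+\beta(e,Y)\bigr)\ge0,$$
*where the $\beta(e,Y)$ are explicit bounded numbers whose sum over the critical edges of each $Y$ is zero.*

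*Moreover:*

(c) *Every finite packing $W$ in the shell $2\le|w|\le2.52$ satisfies $\sum_{w\in W}L(|w|)\le12$.*

We call *waste terms* the numbers in (a), the numbers in (b), and the numbers $8m_2(12-\mathcal L(v))$. All are nonnegative. Each is located at a point of the corresponding cell, edge or site. Summing (2) shows that a periodic saturated packing satisfies
$$\Omega-\sqrt{32}\,N=\text{sum of the waste terms}.\tag{3}$$
For any saturated packing, the same identity holds in a ball of radius $t\ge1$ with an error $O(t^2)$, uniformly in the packing.

**3. Optimality of close packings.** The basic result extends Kepler's inequality $\Omega\ge\sqrt{32}\,N$ to sets that are not quite packings.

THEOREM 3.1 (Kepler's inequality with overlaps). *There are constants $C,\eta_0>0$ with the following property. For each $\eta\in(0,\eta_0]$ there are $c,\delta>0$ such that every periodic set with mutual distances at least $2-\delta$ has a periodic family $\mathcal E$ of bonds satisfying*
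$$\Omega-\sqrt{32}\,N\ \ge\ \sum_{e\in\mathcal E}\bigl(\sqrt2\,\xi_e-C\xi_e^2\bigr)+c\,(6N-\#\mathcal E).\tag{4}$$
*Every bond of $\mathcal E$ has $\varepsilon_0$-perfect ends and $|\xi_e|\le2\eta$.*

REMARK 3.1. A site has at most twelve bonds in $\mathcal E$, so the last term is nonnegative and counts defects. The coefficient $\sqrt2$ is the exact one for a uniformly compressed close packing. The error is quadratic in the $\xi_e$, with no loss proportional to $\delta N$. This is what makes the following results exact.

THEOREM 3.2. *There is $r_0\in(1,2/\sqrt3)$ such that, for $1<r\le r_0$ and every periodic set, the volume per period covered by the balls of radius $r$ about the sites is at most*
$$\sqrt{32}\,F(r)\,N+\frac{\pi(r^2-1)}{\sqrt2}\bigl(\Omega-\sqrt{32}\,N\bigr).$$
*Equality holds if and only if the set is a close packing.*

No separation of the sites is assumed here. Define
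$$\alpha_0=1-F(r_0)<\alpha_K,$$
and for $\alpha\in(\alpha_0,1)$ let $r(\alpha)$ solve $F(r)=1-\alpha$.

COROLLARY 3.3. *Let $X$ be uniform on a flat torus of volume $\sqrt{32}\,k$ that carries a close packing with $k$ sites, and let $\alpha\in(\alpha_0,1)$. Then that packing is a trimmed $k$-mean of $X$ for every penalty $\Phi$. If $\alpha<\alpha_K$ and $\Phi$ is strictly increasing, every trimmed $k$-mean is a close packing.*

PROOF. Every $k$-set has $G_M(t)\le F(t)$, trivially for $t\le1$ and by Theorem 3.2 for $1<t\le r_0$. In the second range the inequality is strict unless $M$ lifts to a close packing. Now use (1), noting that $r(\alpha)>1$ when $\alpha<\alpha_K$. □

The cubic tori with $k=4m^3$ are examples. The main result concerns ordinary uniform laws.

THEOREM 3.4 (Optimal trimmed quantizers in space). *Let $D\subset\mathbb R^3$ be a bounded Borel set with positive volume and boundary of measure zero. Let $X_k$ be uniform on the dilate $D_k$ of $D$ with volume $\sqrt{32}\,k$. As $k\to\infty$:*

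(a) *For every $t\le r_0$, the supremum of $G_M(t)$ over all $k$-sets $M$ tends to $F(t)$.*

(b) *For every $\alpha\in(\alpha_0,1)$ and every penalty $\Phi$,*
$$V_{k,\Phi,\alpha}(X_k)\to\frac1{1-\alpha}\int_0^{r(\alpha)}\Phi\,dF,$$
*and the fcc lattice attains this limit.*

(c) *If $\alpha_0<\alpha<\alpha_K$, $\Phi$ is strictly increasing and $M_k$ is a trimmed $k$-mean of $X_k$, then for every $\varepsilon>0$ all but $o(k)$ points of $M_k$ are $\varepsilon$-perfect.*

REMARK 3.2. Take $\Phi(t)=t^2$, $X$ uniform on $D$ itself and $\alpha_0<\alpha\le\alpha_K$. Rescaling (b) gives
$$\lim_{k\to\infty}k^{2/3}V_{k,\Phi,\alpha}(X)=\frac{2\pi(\operatorname{vol}D)^{2/3}}{5\cdot32^{5/6}}\cdot\frac{15r^4-10r^5-3}{1-\alpha},\qquad r=r(\alpha).$$

**4. Application.** We first settle Conjecture 2 of Bezdek and Lángi (2023), both for lattices and for general packings.

COROLLARY 4.1. *Let $1<r\le r_0$. For every packing, the union of the balls of radius $r$ about its sites has upper density at most $F(r)$, which is the value for the fcc packing.*

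PROOF. By Kepler's inequality, at most $(1+o(1))\frac{4\pi}3t^3/\sqrt{32}$ of these balls meet a ball of radius $t$. Apply Theorem 3.4(a) with $D$ a ball. □

Next consider the pair potential $(\sigma-\ell)_+^{q}$ at distance $\ell$. The cases $q=2$ and $q=5/2$ are the harmonic and Hertzian spheres.

THEOREM 4.2. *For each $q>1$ there is $\kappa_q>0$ such that the following holds whenever $1<\sigma/a<1+\kappa_q$. Every periodic set in $\mathbb R^3$ with volume $a^3/\sqrt2$ per site has energy at least $6(\sigma-a)^q$ per site. Equality holds exactly for the close packings scaled to nearest-neighbor distance $a$.*

Some smallness condition is necessary in Theorem 3.2. Take $r=1.13$ and volume $\sqrt{32}$ per site. The pairwise overlaps of the balls amount to $0.692$ per site for the fcc lattice, which has no triple overlaps. For the body-centered cubic lattice they amount to less than $0.677$. The latter therefore covers more space. Hence $r_0<1.13$, and $\alpha_0>0.05$.

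**5. Conclusions.** For uniform laws in space, impartial trimming at levels just below $\alpha_K$ forces the centers into a crystal, and the same crystals are optimal for every penalty. All stackings of hexagonal layers perform equally well. Without trimming, and with quadratic loss, the fcc lattice is not even the best lattice. The optimal structure must therefore change as $\alpha$ decreases.

Our argument does not locate that change. The constants come from a compactness argument, so we know only that $0.05<\alpha_0<\alpha_K$. Small trimming levels, including Gersho's conjecture, remain open.

## APPENDIX

We begin with two lemmas on completing a partial pattern about the origin. In both, $W$ is a finite set in the shell $2\le|w|<2.52$.

LEMMA A.1. *Let $H$ be a regular horizontal hexagon of circumradius 2 centered at the origin. Suppose that $W$ lies strictly above its plane, $H\cup W$ is a packing, and $\sum_WL(|w|)=3$. Then $W$ consists of three points of norm 2, touching the ends of alternate sides of $H$.*

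PROOF. Let $w\in W$ have norm $\rho$ and distance $s$ from the vertical axis. Some vertex of $H$ is within $30^\circ$ of it in azimuth, so $\sqrt3\,s\le\rho^2/2$. Its polar angle $\varphi$ therefore satisfies
$$\varphi\le\varphi(\rho):=\arcsin(\rho/\sqrt{12}),$$
with equality only if $w$ touches two vertices of $H$. Note that $\cos\varphi(2.52)>0.686$.

Let $w,w'\in W$ have norms $\rho,\rho'$ and azimuths differing by $\Delta\in[0,180^\circ]$. Put $T=2-L(\rho)-L(\rho')$. We claim that
$$\Delta\ge60^\circ(2-T),\tag{5}$$
with equality only if $T=0$ and both polar angles are maximal. We may assume $\Delta\le120^\circ$.

The function $\cos\varphi\cos\varphi'+\sin\varphi\sin\varphi'\cos\Delta$ is positive on $[0,\varphi(\rho)]\times[0,\varphi(\rho')]$, hence strictly concave in each variable. So $|w-w'|$ is maximal only at corners of this rectangle. At a corner with a zero coordinate,
$$|w-w'|^2\le2(2.52)^2(1-0.686)<4.$$
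The distance at the remaining corner is therefore at least 2, and it exceeds 2 unless $w,w'$ already correspond to that corner.

At that corner $s=\rho^2/\sqrt{12}$, and the height $z$ satisfies $(s-\sqrt3)^2+z^2=3$ with $|s-\sqrt3|\le1/\sqrt3$. Thus $|z-z'|\le|s-s'|/\sqrt8$, and
$$4\le\tfrac98(s-s')^2+4ss'\sin^2(\Delta/2).$$
We have $\rho+\rho'=4+0.52T$ and $|\rho-\rho'|\le0.52\min(T,2-T)$. It follows that $ss'\le\frac43(1+0.13T)^4$ and $|s-s'|\le0.679\min(T,1)$. Hence
$$\sin^2\frac\Delta2\ \ge\ \frac34\cdot\frac{1-0.13\min(T,1)^2}{(1+0.13T)^4}.$$

For $T=0$ this gives $\Delta=120^\circ$, with both polar angles maximal. For $1\le T\le2$ the right side exceeds $1/4$, so $\Delta>60^\circ$. For $0<T\le1$ we have
$$(1-0.3T)(1+0.13T)^2\le1-0.1T^2<\sqrt{1-0.13T^2}.$$
By concavity of the sine, this gives
$$\sin(\Delta/2)>\tfrac{\sqrt3}2(1-0.3T)\ge\sin(60^\circ-30^\circ T).$$
The claim is proved.

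Sum (5) over consecutive points in azimuthal order. The right sides add up to $120^\circ\sum L=360^\circ$, so equality holds throughout. This is the assertion. □

Write $m(\psi)$ for the pair of points $(\sqrt3\cos\psi,\sqrt3\sin\psi,\pm1)$, and call $(0,0,\pm2)$ the poles.

LEMMA A.2. *Suppose that $W$ has azimuths in $(-\theta,\theta)$ and forms a packing together with the poles and $m(\pm\theta)$. If $\sum_WL(|w|)=2$, then $W=m(0)$.*

PROOF. Let $w\in W$ have norm $\rho$, height $z$ and distance $s$ from the axis. The poles force $|z|\le\rho^2/4$, whence $s\ge\sqrt3$. If $\psi$ is its azimuthal distance from either boundary pair, then
$$\sqrt3\,s\cos\psi\le\rho^2/2-|z|\le s^2/2,$$
which gives $\psi>\theta/2$. Observe also that two points at distance at least $\sqrt3$ from the axis, with azimuths more than $\theta$ apart, are more than 2 apart.

Suppose some $w\in W$ has $|w|>2$. Multiply all azimuths of $W\cup m(\pm\theta)$ by 1.01. Place two copies of the resulting lune side by side, sharing a boundary pair, and add the poles. Distances within a lune do not decrease, and they increase unless the azimuths coincide. Points not in a common lune are more than $\theta$ apart in azimuth, because $2\pi-4.04\,\theta>\theta$. We obtain a packing in the shell with total weight $2+6+2\cdot2=12$.

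A copy of $w$ can now touch only a pole or a point with the same azimuth. A small rotation of this copy about the axis removes contacts of the second kind. It touches at most one pole, so it can then be moved slightly closer to the origin without approaching that pole. The total weight becomes larger than 12, contradicting Theorem 2.4(c).

Thus $W$ consists of two points of norm 2. Each has coordinates $(x,y,z)$ with $x>0$ and
$$x/\sqrt3+\sqrt{8/3}\,|y|+|z|\le2.$$
Hence $4-x^2=y^2+z^2\le(2-x/\sqrt3)^2$, which means $x\ge\sqrt3$, with equality only if $y=0$. Two points of the cap $x\ge\sqrt3$ at distance at least 2 are opposite points of its rim. So $W=m(0)$. □

The next result shows that perfect order spreads through any packing that wastes no volume.

PROPOSITION A.3. *Let $\Lambda$ be a packing such that:*

(i) *every point of space is within distance $\sqrt2$ of $\Lambda$;*

(ii) *$\mathcal L(v)=12$ for every site $v$;*

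(iii) *there are arbitrarily large balls in which all sites are perfect.*

*Then $\Lambda$ is a close packing.*

PROOF. *Step 1: the cells at a perfect site.* Take a square of the pattern of a perfect site $u$. Choose coordinates in which its vertices are $(\pm\sqrt2,0,0)$, $(0,\pm\sqrt2,0)$ and $u=(0,0,-\sqrt2)$. Applying (i) to $(0,0,t)$ as $t\downarrow0$ gives a further site $w$ with $|w|\le\sqrt2$. The packing condition gives $|w|^2\ge2+2\sqrt2\,|w_i|$ for $i=1,2$, so $w=(0,0,\sqrt2)$.

Hence $u$ is surrounded by eight regular tetrahedra and six regular octahedra of sites. Their closed circumballs have no room for other sites, so they are the Delaunay cells at $u$.

Call a *face of $v$* the spherical triangle or square cut out at $v$ by a regular tetrahedron or octahedron of sites with edge 2. If a perfect site $u$ touches $v$, then $u$ is surrounded by four faces of $v$, two of each kind, and is alternating or paired accordingly. Every direction in a face is within $45^\circ$ of a vertex of that face. So no further site at distance less than $2\sqrt2$ from $v$ has its direction in a face.

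*Step 2: if a triangular face of $v$ borders three square faces, then $v$ is perfect.* The nine vertices of these faces are a hexagon and a triangle in standard position, and they span faces covering a closed hemisphere. By (ii), the sites in the opposite open hemisphere have total weight 3. Apply Lemma A.1.

*Step 3: a site touching three mutually touching perfect sites is perfect.* The three sites give a triangular face of $v$. If it borders three squares, use Step 2.

Otherwise one of its sides $ab$ borders a second triangle, so $a$ and $b$ are paired. The two triangles and four squares at $a$ and $b$ have ten vertices. In suitable coordinates centered at $v$, these are the poles, $\{a,b\}=m(\pi)$, the pairs $m(\pm\theta)$ and two equatorial points. They span faces covering everything outside the lune of azimuths $(-\theta,\theta)$. By (ii) and Lemma A.2, the remaining neighbors are $m(0)$. They complete an anticuboctahedron.

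*Step 4: the nearest imperfect site.* Suppose that some site is not perfect. By (iii), there is a point $o$ whose nearest imperfect site $v$ lies at a distance $R$ as large as we please. Put $v=0$ and $n=o/R$. Then
$$\text{every site }p\text{ with }|p|\le4\text{ and }\langle p,n\rangle>8/R\text{ is perfect.}\tag{6}$$

Take a Delaunay cell containing $tn$ for all small $t>0$. Its circumradius is at most $\sqrt2$. The unit vectors $\hat p_i$ toward its other vertices are therefore within $45^\circ$ of the direction of its circumcenter. Writing $n=\sum t_i\hat p_i$ with $t_i\ge0$, we get $\sum t_i\le\sqrt2$, and so $\langle\hat p_i,n\rangle\ge1/\sqrt2$ for some $i$. That vertex is perfect by (6). By Step 1 the cell is regular, so $n$ lies in a face $Q$ of $v$.

If $Q$ is a triangle, (6) and Step 3 give a contradiction. The same holds if $n$ is within $20^\circ$ of a vertex of $Q$, on using a triangular face at that vertex. Otherwise $Q$ is a square, and the angles from $n$ to its vertices are bounded by a constant less than $90^\circ$. For large $R$ all four vertices are perfect.

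If some side of $Q$ has two alternating ends, the triangle across it borders three squares, and Step 2 gives a contradiction. Each paired vertex of $Q$ lies on exactly one side that borders a square, and the other end of that side is paired too. The only remaining possibility is that two opposite sides of $Q$ border squares.

*Step 5: the remaining case.* Write points as (horizontal part, height), and let $e_j=\sqrt3(\cos j\theta,\sin j\theta)$. We may take $(e_1,\pm1)$ and $(e_2,\pm1)$ as the vertices of $Q$. The adjacent faces supply the sites $(e_0,\pm1)$, $(e_3,\pm1)$ and $\pm x$, where $x=(0,2)$.

The segment from $0$ to $x$ lies in three regular tetrahedra, so $x$ is not perfect. Neither is $-x$. By (6), the vertical component of $n$ is at most $4/R$ in absolute value. The azimuth of $n$ lies in $[\theta,2\theta]$, so $\langle(e_j,0),n\rangle\ge1/2$ for $j=1,2$ and large $R$.

The site $a=(e_1,1)$ is perfect and paired. Its pattern is thus an anticuboctahedron whose hexagon lies in the plane of $0$, $x$ and $a$. The hexagon includes
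$$(e_1,-1),\quad(2e_1,0),\quad(2e_1,2),\quad(e_1,3),$$
all of which are perfect by (6). The three neighbors of $a$ on the side of $y=(e_0,1)$ are
$$y,\qquad z=(e_0+e_1,0),\qquad z'=(e_0+e_1,2).$$

Now apply Step 3 three times. The site $z$ touches the triangle $a,(e_1,-1),(2e_1,0)$, so it is perfect. The site $z'$ touches the triangle $a,(e_1,3),(2e_1,2)$, so it is perfect. Finally $y$ touches the triangle $a,z,z'$, so it is perfect. By symmetry, so is $(e_3,1)$.

The cell at $y$ across the triangle $0,x,y$ supplies a site touching both $0$ and $x$, at azimuth $-\theta$ or $\theta-\pi$. In the same way $(e_3,1)$ supplies one at azimuth $4\theta$ or $2\theta+\pi$. Distinct sites touching $0$ and $x$ differ in azimuth by at least $\theta$. This rules out $\theta-\pi$ and $2\theta+\pi$, which are about $39^\circ$ from $3\theta$ and $0$ respectively. But $-\theta$ and $4\theta$ differ by $2\pi-5\theta\approx7.4^\circ$, a contradiction. □

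Call a site $v$ of a packing *$\eta$-regular* if there is a close packing such that each site of either set within distance 10 of $v$ is within $\eta$ of a site of the other.

PROPOSITION A.4. *For every $\eta>0$ there are $R,c_0>0$ with the following property. If a site $v$ of a saturated packing is not $\eta$-regular, the waste terms located within distance $R$ of $v$ add up to at least $c_0$.*

PROOF. Otherwise there are saturated packings $\Lambda_j$ in which the origin is a site that is not $\eta$-regular, and whose waste within distance $j$ of the origin is less than $1/j$. A subsequence converges locally to a packing $\Lambda$. We check the hypotheses of Proposition A.3.

A cell of order 0 has waste equal to its volume, which gives (i). In particular $\Lambda$ is saturated. The waste terms at the sites give (ii), since $L$ is continuous.

The version of (3) for balls shows that $\Lambda$ satisfies the hypothesis of Corollary 2.3. So there are arbitrarily large balls in which all sites are $\varepsilon_0$-perfect. By (ii), each such site touches all twelve of its neighbors. Lemma 2.1 then gives (iii).

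Thus $\Lambda$ is a close packing, and the origin is $\eta$-regular in $\Lambda_j$ for some large $j$. This is a contradiction. □

For small $\eta$, an $\eta$-regular site is surrounded by eight nearly regular tetrahedra and six nearly regular octahedra. We call these its *polyhedra*. They are determined by the bonds, and each bond at the site lies in two of each kind. For a polyhedron $Y$, define $\gamma(Y)$ by (2), using its six or twelve edges.

LEMMA A.5. *If $\eta$ is small, a polyhedron $Y$ at an $\eta$-regular site of a saturated packing is a union of Marchal cells without critical edges. Their waste terms add up to $\gamma(Y)$.*

PROOF. Each facet of $Y$ is a nearly equilateral Delaunay triangle whose circumcenter is interior to its Voronoi edge. It is therefore a facet of a Marchal cell on each side. So no convex cell crosses the boundary of $Y$, which deals with orders 2, 3 and 4.

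A Rogers simplex near $Y$ has $\omega_3$ close to the center of some polyhedron. Each of its other vertices is a vertex, an edge midpoint or a facet circumcenter of that polyhedron, or is again close to its center. So the simplex lies in that polyhedron. This deals with orders 0 and 1.

The edges of the cells in $Y$ are bonds or diagonals longer than 2.7. None is critical, and $L$ vanishes on the diagonals. Volumes and angles add, which gives the last assertion. □

PROOF OF THEOREM 3.1. *The expansion.* Edge lengths are local coordinates for the shape of a nearly regular tetrahedron or octahedron. For the octahedron this is the infinitesimal rigidity theorem of Cauchy and Dehn. So $\gamma$ is a smooth function of these lengths.

Let $T_\lambda$ and $O_\lambda$ be the regular solids with edge $2\lambda$, where $\lambda\ge1$ is close to 1. Both have $\gamma\ge0$, by Lemma A.5 applied to a dilated fcc lattice. From (2),
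$$2\gamma(T_\lambda)+\gamma(O_\lambda)+96m_2\bigl(1-L(2\lambda)\bigr)=\sqrt{32}\,(\lambda^3-1).\tag{7}$$
By symmetry, all partial derivatives of $\gamma$ at $T_\lambda$ have a common value $a_T$, and those at $O_\lambda$ have a common value $a_O$. At $\lambda=1$,
$$a_T=\frac1{12}\Bigl(2\sqrt2-\frac{48m_2\theta}{0.26\pi}\Bigr)>0.08,\qquad a_O=\frac1{24}\Bigl(8\sqrt2-\frac{96m_2(\pi-\theta)}{0.26\pi}\Bigr)>0.2.$$
These bounds persist for $\lambda$ near 1. With $b=8m_2/0.52$, differentiating (7) gives
$$2(a_T+a_O+b)=\sqrt2\,\lambda^2.\tag{8}$$

If the edges of a polyhedron $Y$ have lengths $\lambda(2+\xi_e)$, Taylor's formula gives
$$\gamma(Y)\ge\gamma(Y_\lambda)+\sum_{e\subset Y}\bigl(a_Y\lambda\xi_e-C_0\xi_e^2\bigr),\tag{9}$$
where $Y_\lambda$ is the regular solid of the same kind, $a_Y$ is its coefficient, and $C_0$ is absolute. The waste term at a regular site $v$ equals
$$96m_2\bigl(1-L(2\lambda)\bigr)+b\lambda\sum_{e\ni v}\xi_e.\tag{10}$$
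Choose $\eta_0$ small enough for Lemma A.5 and (9), small compared with $\varepsilon_0$, and such that $2\eta_0C_0\le0.08$.

*The defects.* Fix $\eta\le\eta_0$, and take $R$ from Proposition A.4. Let $\delta\le\eta$, to be chosen, and put $\lambda=2/(2-\delta)$. Dilating the given set by $\lambda$ produces a packing. Saturate it periodically by adding $N_1$ sites per period. By (3),
$$\lambda^3\Omega-\sqrt{32}\,N=\sqrt{32}\,N_1+\text{sum of the waste terms}.\tag{11}$$

Call a site *bad* if it was added or is not $\eta$-regular, and let $N_b$ be the number of bad sites. Call a site *clean* if it is farther than $R+10$ from all bad sites. At most $KN_b$ sites are not clean, where $K$ depends only on $\eta$.

A waste term is within distance $R$ of boundedly many sites. By Proposition A.4, the term $\sqrt{32}\,N_1$ and the waste within distance $R$ of bad sites therefore contribute at least $c_1N_b$ to (11). Here $c_1>0$ depends only on $\eta$.

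*The clean part.* Of the remaining waste, keep the terms at clean sites and the terms in polyhedra having a clean vertex. Estimate them by Lemma A.5, (9) and (10).

Give each clean site a quarter of the constant term of each of its tetrahedra and a sixth of that of each of its octahedra. The unused shares are nonnegative. By (7), the constant terms add up to at least
$$\sqrt{32}\,(\lambda^3-1)(N-KN_b).$$

Let $\mathcal E$ be the family of bonds with two clean ends. By (8), each of them contributes at least $\sqrt2\,\lambda^3\xi_e-4C_0\xi_e^2$.

Any other bond that occurs has an end that is not clean, so there are at most $12KN_b$ such bonds. For these we use $-\delta\le\xi_e\le2\eta$. By the choice of $\eta_0$, each contributes a nonnegative amount if $\xi_e\ge0$, and at least $-O(\delta)$ otherwise.

Substituting in (11) gives
$$\lambda^3\bigl(\Omega-\sqrt{32}\,N\bigr)\ge\sum_{e\in\mathcal E}\bigl(\sqrt2\,\lambda^3\xi_e-4C_0\xi_e^2\bigr)+\bigl(c_1-O(\delta K)\bigr)N_b.$$
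Choose $\delta$ so that the last coefficient is at least $c_1/2$. Counting the bonds at clean sites gives $6N-\#\mathcal E\le12KN_b$, and (4) follows. Clean sites are $\varepsilon_0$-perfect in the original set because $\eta$ and $\delta$ are small. □

We prove Theorems 3.2 and 4.2 together. Let $\kappa>0$, and let $g$ be one of the functions
$$\text{(I)}\quad g(\ell)=(2+\kappa-\ell)_+^q,\qquad\qquad\text{(II)}\quad g(\ell)=\frac\pi{12}(4r+\ell)(2r-\ell)_+^2,$$
where $q>1$ is fixed and $r=1+\kappa/2$. The second is the volume common to two balls of radius $r$ at distance $\ell$. Put
$$p=-g'(2)/\sqrt2,\qquad\mu=6g(2)+\sqrt{32}\,p.$$
For a periodic set $\Lambda$ define, in the two cases,
$$\text{(I)}\quad\Psi=\mu N-\sum_{\text{pairs}}g,\qquad\qquad\text{(II)}\quad\Psi=\text{covered volume}-\bigl(\tfrac{4\pi}3r^3-\mu\bigr)N.$$

LEMMA A.6. *For all sufficiently small $\kappa$ there is $c'>0$ with the following property. Every periodic set $\Lambda$ has a periodic subset with $N^\circ$ sites, mutual distances at least $2-\delta$, and a family $\mathcal E$ as in Theorem 3.1, such that*
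$$\Psi(\Lambda)\le p\,\Omega-c'\mathcal D,\qquad\mathcal D=(N-N^\circ)+(6N^\circ-\#\mathcal E)+\sum_{e\in\mathcal E}\xi_e^2.\tag{12}$$

PROOF. The convex function $(1-t)_+^q-1+qt$ is at least a positive multiple of $\min(t^2,|t|)$. In case (I) this gives
$$g(2+\xi)-g(2)+\sqrt2\,p\,\xi\ \ge\ b_1p\min(\xi^2/\kappa,|\xi|),\qquad|\xi|\le\tfrac12,$$
with $b_1>0$ independent of small $\kappa$. The same holds in case (II). Indeed $g(\ell)-(2+\kappa-\ell)_+^2$ is then convex for $\ell\ge3/2$, and $p=\pi(r^2-1)/\sqrt2$ is of order $\kappa$.

Choose $\eta\le\eta_0$ with $2\eta\le b_1/(C+1)$, and take $c,\delta$ from Theorem 3.1. As $\kappa\to0$ we have $\mu\to0$ and $g(2)/p\to0$, while $g(2-\delta)$ stays bounded away from zero. For small $\kappa$, therefore,
$$\kappa\le b_1/(C+1),\qquad g(2-\delta)\ge2\mu,\qquad g(2)\le cp/2.$$

As long as two sites are closer than $2-\delta$, delete one of them, with its translates. In both cases each deletion increases $\Psi$ by at least $g(2-\delta)-\mu\ge\mu$.

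In the remaining set no three balls meet, if $\kappa$ is small. So in both cases $\Psi=\mu N^\circ-\sum g$ for that set. Keeping only the pairs in $\mathcal E$ and using (4), we obtain
$$\begin{aligned}
p\,\Omega-\mu N^\circ+\sum g&\ge\sum_{e\in\mathcal E}\bigl(g(2+\xi_e)-g(2)+\sqrt2\,p\,\xi_e-Cp\,\xi_e^2\bigr)+\bigl(cp-g(2)\bigr)(6N^\circ-\#\mathcal E)\\
&\ge p\sum_{e\in\mathcal E}\xi_e^2+\frac{cp}2\,(6N^\circ-\#\mathcal E).\qquad\square
\end{aligned}$$

PROOF OF THEOREMS 3.2 AND 4.2. In case (II), the inequality $\Psi\le p\,\Omega$ is that of Theorem 3.2. We take $r_0$ small enough that also $\mu<4\pi r^3/3$. In case (I), after scaling to $a=2$, it is the inequality of Theorem 4.2.

Close packings give equality. Conversely, equality forces $N>0$ and $\mathcal D=0$. Then no site was deleted, every site is $\varepsilon_0$-perfect, and every bond has length 2. By Lemma 2.1 the set is a close packing. □

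PROOF OF THEOREM 3.4. (a) The fcc lattice has $k+o(k)$ sites in $D_k$. Adding or deleting $o(k)$ of them gives $k$-sets with $G_M(t)\to F(t)$ for all $t\le r_0$. For $t\le1$, the upper bound $G_M(t)\le F(t)$ follows by adding the volumes of the balls.

Let $1<t\le r_0$, and use case (II) with $r=t$. Divide space into cubes of side $S$, and keep those meeting the $t$-neighborhood of $D_k$. For fixed $S$ their total volume is $(1+o(1))\sqrt{32}\,k$. Let $k'$ be the number of points of $M$ outside them.

For each cube $Q$, repeat $M\cap Q$ with period $S+10$ and apply (12). Balls belonging to different copies are disjoint. Put $\nu=4\pi t^3/3-\mu>0$, so that $\nu+\sqrt{32}\,p=\sqrt{32}\,F(t)$. Summing over the cubes gives, uniformly in $M$,
$$\sqrt{32}\,k\,G_M(t)\le\sqrt{32}\,k\,F(t)-\nu k'-c'\sum_Q\mathcal D_Q+O(k/S)+o(k).\tag{13}$$
Letting $k\to\infty$ and then $S\to\infty$ proves (a).

(b) Write $r=r(\alpha)$. By (1), part (a) and Fatou's lemma,
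$$\liminf_k\,(1-\alpha)V_{k,\Phi,\alpha}(X_k)\ge\int_0^r(1-\alpha-F)\,d\Phi=\int_0^r\Phi\,dF.$$
For the fcc sets above, $G_M(r_0)>1-\alpha$ eventually, so the integrand in (1) vanishes beyond $r_0$. Dominated convergence gives the matching upper bound.

(c) Now $r>1$. Fix $t\in(1,r)$. We claim that $G_{M_k}(t)\to F(t)$. Otherwise, by monotonicity of $G_{M_k}$ and continuity of $F$, the difference $F-G_{M_k}$ would stay above a positive constant on an interval to the left of $t$, along a subsequence. Since $\Phi$ is strictly increasing, the Fatou bound would then be strict along that subsequence, contradicting (b).

By (13), it follows that
$$k'+\sum_Q\mathcal D_Q=O(k/S)+o(k).$$
Given $\varepsilon$, let $\varepsilon'$ be the tolerance for bond lengths in Lemma 2.1. Discard the centers outside the cubes and those deleted in Lemma A.6. Of the others, discard those within distance 3 of any of the following:

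- the boundary of a cube;
- a deleted center;
- a center with fewer than twelve bonds in $\mathcal E$;
- a bond of $\mathcal E$ with $|\xi_e|>\varepsilon'$.

The undeleted centers in each cube are uniformly separated. So, for fixed $\varepsilon'$, the number discarded is $O(k/S)+o(k)$. Every remaining center is $\varepsilon$-perfect in $M_k$, by Lemma 2.1. Since $S$ is arbitrary, (c) follows. □
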